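# Associative Reservoir Memory Machines are Universal Computers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An associative reservoir memory machine is an echo state network that can append its current state to a memory or replace it with a stored one. The model can be trained by convex optimization, but it looks too weak for general computation: no output is fed back into the reservoir, no memory row is ever changed, and every successful read destroys the state of the reader. We prove that it is nevertheless a universal computer once its input is padded with the clock signal $1010\ldots$. Any reservoir from which the last $O(\log T)$ inputs can be linearly reconstructed executes $T$ steps of a random access machine in $O(T\log^2 T)$ time steps, using only linear heads. With exact arithmetic, a contractive reservoir of fixed size is Turing complete. At finite precision, uniform machines with logarithmically many state bits accept exactly $\mathsf P$, and those with polynomially many accept exactly $\mathsf{EXP}$. Finally, one convex program learns such a $T$-step computation from $O(\log^2 T)$ annotated sequences.

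## 1 Introduction

Reservoir memory machines were introduced by Paaßen, Schulz, Stewart, and Hammer (2022) as an easily trained alternative to differentiable neural computers (Graves et al., 2016). Their controller is an untrained reservoir, and only the memory heads and the readout are fitted to data. Paaßen et al. proved that the address-based variant of the model implements every finite state machine. They did not expect the model to reach the power of a full neural computer, and they used the associative variant only for one recall benchmark. This leaves open how much computational power the simple training costs.

In this work, we show that the associative variant loses only a polylogarithmic factor in time against a conventional computer. We use its original dynamics and, in the main theorem, its original family of distance functions. We require a fixed warm-up word, an alternating clock signal between input symbols, and enough memory rows.

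Two obstacles have to be overcome. First, the trained heads cannot produce any content. They only choose among vectors that the reservoir has computed from the input. We show that they can use reads to delete symbols from the clock, and thereby determine what the reservoir sees. Second, a read replaces the entire state, so a machine that fetches a value forgets why it wanted that value. We let the machine store one continuation for each possible answer in advance, together with an index through which it finds the right continuation afterwards.

Our contributions are:

- a simulation of random access machines on any sufficiently accurate reservoir of logarithmic size (Theorem 1),
- a proof that machines with a fixed number of neurons are Turing complete (Theorem 2),
- the exact power of the model at finite precision, and a proof that constant padding cannot replace the clock (Theorem 3), and
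- a convex training scheme with a guarantee for entire computations (Theorem 4).

## 2 Background and Related Work

### 2.1 Neural Computers

Recurrent networks with designed weights simulate Turing machines (Siegelmann and Sontag, 1995), whereas contractive networks with continuous readouts behave like definite memory machines (Hammer and Tiňo, 2003). Reservoir stack machines extend a reservoir with a stack of learned symbols and recognize all deterministic context-free languages (Paaßen, Schulz, and Hammer, 2022). To our knowledge, this is the strongest published guarantee in the line of work on reservoir memory machines.

Outside this line, there are two common routes to universality. The first is to feed generated outputs back as inputs. It works for fixed dynamical systems with designed feedback (Maass et al., 2007), for transformers (Merrill and Sabharwal, 2024), for simple next-token predictors (Malach, 2024; Joshi et al., 2025), and for untrained language models (Lewandowski et al., 2026). The second is to let a controller operate a rewritable tape while keeping its own state (Malach et al., 2025; Papazov et al., 2026; Zubić et al., 2026). Neither mechanism is built into a reservoir memory machine. Our clock is closer to the filler tokens of transformers, but polynomially many filler tokens leave constant-depth transformers within $\mathsf{TC}^0$ (Merrill and Sabharwal, 2025).

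Several of our tools are known. Running many gates on one threshold unit with a long memory goes back to work on neuronal recurrence equations (Tchuente, 1986; Cosnard et al., 1992) and also appears in Joshi et al. (2025). We further use prefix trees (Fredkin, 1960), time-stamped versions of memory cells (Driscoll et al., 1989), and non-erasing Turing machines (Wang, 1957). Our generalization bound applies the support constraint argument of Calafiore and Campi (2005). The new part is the construction of feedback and of non-destructive memory from state recall alone.

### 2.2 Random Access Machines

A *random access machine* (RAM) with word size $w$ has a finite control, a work tape of $w$ cells with marked ends, and a memory of $2^w$ bits that are initially zero. The tape has a fixed number of tracks, the first of which holds a binary address. In each step, the machine receives an input bit and reads the scanned tape symbol and the addressed memory bit. It then overwrites this symbol and this memory bit, moves its head, changes state, and emits an output bit. Its *program*, the transition table, does not depend on $w$. Such machines simulate word RAMs and multi-tape Turing machines that fit into the memory, with an overhead polynomial in $w$.

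### 2.3 Reservoirs and Input Reconstruction

A reservoir with $n$ neurons consists of a map $f(x,h)=\sigma(Ux+Wh+\vec b)$ and an initial state $h_0\in\mathbb R^n$. It is *contractive* if $f$ is Lipschitz in $h$ with a constant below one. We only need scalar inputs $x\in\{0,1\}$. For a binary word $u$, let $h(u)$ be the state reached from $h_0$ on $u$. For any word $u$, let $u[i]$ be its $i$th letter *from the end*.

**Definition 1 (Reconstructing reservoir).** A reservoir is *$(\tau,\epsilon)$-reconstructing* if there are row vectors $\Phi_1,\ldots,\Phi_\tau$ such that
$$\sum_{i=1}^\tau\big(\Phi_i h(u)-u[i]\big)^2\le\epsilon^2$$
for all binary words $u$ of length at least $\tau$.

Paaßen et al. base their training of associative memory on such operators. A delay line, whose $i$th neuron holds $\lambda^{i-1}u[i]$ for some $0<\lambda<1$, is contractive and $(\tau,0)$-reconstructing. A standard linearization argument gives many more examples.

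**Lemma 1.** *Let $U,WU,\ldots,W^{\tau-1}U$ be linearly independent, let $\sigma$ be the identity or $\tanh$, and let $\vec b=h_0=0$. For every $\epsilon>0$ there are $\eta,\lambda>0$ such that the reservoir with weights $\eta U$ and $\lambda W$ is contractive and $(\tau,\epsilon)$-reconstructing.*

*Proof.* Choose row vectors $v_i$ with $v_iW^{j-1}U=\delta_{ij}$ for $i,j\le\tau$, and set $\Phi_i=\eta^{-1}\lambda^{1-i}v_i$. For the identity activation,
$$\Phi_ih(u)-u[i]=\sum_{\tau<j\le|u|}\lambda^{j-i}\,v_iW^{j-1}U\,u[j],$$
which is $O(\lambda)$ uniformly in $u$. Fix $\lambda$ such that $\lambda\|W\|\le 1/2$ and the vector of these errors has norm at most $\epsilon/2$.

For $\tanh$, all preactivations have norm at most $2\eta\|U\|$. Since $\|\tanh z-z\|\le\|z\|^3/3$, contraction keeps the state within $O(\eta^3)$ of the linear one. This adds a reconstruction error of $O(\eta^2)$, which is at most $\epsilon/2$ for small $\eta$. ∎

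For $n\ge\tau$, almost every pair $(U,W)$ satisfies the hypothesis.

### 2.4 Associative Reservoir Memory Machines

An *associative reservoir memory machine* (aRMM) adds to a reservoir a write head $c:\mathbb R^n\to\{0,1\}$, a squared distance $d^2(h,m)=\|\phi(h)-\psi(m)\|^2$, a threshold $\theta$, and a readout $g$. Its memory is a list of rows, initially empty. At time $t$ it computes the preliminary state $\tilde h_t=f(x_t,h_{t-1})$ and takes one of three actions.

- **Write.** If $c(\tilde h_t)=1$, it appends $\tilde h_t$ to the memory and sets $h_t=\tilde h_t$.
- **Hit.** Otherwise, if some row $m$ has $d^2(\tilde h_t,m)\le\theta$, it sets $h_t$ to the closest row.
- **Miss.** Otherwise, it sets $h_t=\tilde h_t$.

The output is $g(h_t)$. We assume that the memory never fills up. Ties go to the oldest row, although our simulations work under any rule. The original definition also searches unused rows, which hold the zero vector. These are never within the threshold in our constructions.

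The heads are *linear* if $c$ is an affine threshold function and $\phi,\psi,g$ are linear. Paaßen et al. train distances of the special form
$$d^2(h,m)=\sum_{i,j=1}^{\tau}\alpha_{ij}\,(\Phi_ih-\Phi_jm)^2,\qquad\alpha_{ij}\ge0.\tag{1}$$

We start the machine in the state $h(u_0)$, where the *warm-up word* $u_0$ does not depend on the input. Each input bit $x$ is presented as a *slot* of *period* $\Delta$, namely the word
$$1\,x\,(10)^{\Delta-1}.$$
The readout is inspected at the end of each slot. For language recognition, a word $x_1\ldots x_N$ is presented as the slots of the bits $1,x_1,\ldots,1,x_N,0,0,\ldots$. It is *accepted* if the readout exceeds $1/2$ at the end of some slot.

Every state and every row equals $h(u)$ for a word $u$ that we call its *history*. The initial history is $u_0$. A write or a miss appends $x_t$ to the history, and a hit replaces it with the history of the chosen row.

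## 3 Method

In this section, we first show that an aRMM implements an intermediate model, the rollback automaton. We then program this automaton as a random access machine and as a Turing machine, prove matching limits, and describe the training.

### 3.1 Rollback Automata

Suppose that the current state has just been written and that the next clock symbol is unwanted. If the write head declines this symbol and the read returns the previous state, the symbol is deleted from the history. The clock keeps running, so the other symbol arrives next. For example, the machine can append $11$ to a history $u$ as follows.

| input | $1$ | $0$ | $1$ | $0$ |
|---|---|---|---|---|
| action | write | hit | write | hit |
| history afterwards | $u1$ | $u1$ | $u11$ | $u11$ |

The same distance function must also support jumps into the distant past. The following model combines both abilities.

**Definition 2 (Rollback automaton).** A rollback automaton consists of a finite alphabet $A$, disjoint subsets $A_!,A_?\subseteq A$, a key map $\kappa$ from $A$ to a finite set, a rule $F:A^3\times\{0,1,\star\}\to A$, and an output map $\rho:A\to\{0,1\}$.

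At width $P\ge3$, a configuration consists of a *window* $\mathbf a\in A^P$ and a *depth* $s$, initially zero. Its *key* is $\kappa(\mathbf a)$, applied letter by letter. Initially no configuration is marked. A step on the input bit $x$ has three parts.

1. If $\mathbf a[1]\in A_!$, *mark* the current configuration.
2. If $\mathbf a[1]\in A_?$, *probe*: if some marked configuration has the current key, replace the current configuration with such a *match*. Set $z=\star$ if a replacement took place and $z=x$ in all other cases.
3. Append $F(\mathbf a[P],\mathbf a[P-1],\mathbf a[1],z)$ to the window, drop the oldest letter, increase $s$ by one, and output $\rho$ of the new letter.

A run may choose any match. It is *$D$-local* if it chooses a match of closest depth whenever some match has a depth within $D$ of $s$.

**Lemma 2.** *For every rollback automaton there are constants $B\in\mathbb N$ and $\epsilon>0$ such that the following holds for every width $P\ge3$ and every start window, with $\tau=2B(P+1)$.*

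*a) Every $(\tau,\epsilon)$-reconstructing reservoir has a warm-up word and linear heads with which it performs a run of the automaton, one step per slot of period $B+9$. The readout is within $1/4$ of the output. The distance has the form (1) with $\alpha_{ij}\in\{0,1\}$, and $\theta=1/2$.*

*b) For every $D$, some contractive linear reservoir with $\tau+1$ neurons, linear heads, and rational weights performs a $D$-local run in the same way.*

*Proof.* We encode each letter by a block of $B$ bits, which the machine generates bit by bit.

**Layout.** Number the following *gates* $0,\ldots,r-1$, in this order:

- an input gate,
- three frame gates,
- a probe gate and a no-hit gate,
- a rule gate for each argument tuple of $F$,
- a feature gate $(\pi,v)$ for each map $\pi\in\{\mathrm{id},\kappa,\rho,\chi\}$ and each $v$ in its codomain, where $\chi$ is the indicator of $A_!$.

Give gate $i$ the *offset* $o_i=2(4^i-1)$, and let $B=2\cdot4^r$. By uniqueness of base-four expansions:

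$(*)$ A sum of two offsets, or of three offsets, determines its summands with their multiplicities, even modulo $B$.

A *block* for the letter $a$ is a binary word with positions $0,\ldots,B-1$. It is zero outside the offsets, one at the frame gates, and one at the feature gate $(\pi,v)$ exactly if $\pi(a)=v$.

Let $K=B(P+1)$. A word $Y$ is *valid* if it is a prefix of a concatenation of blocks and $|Y|\ge K$. Its *phase* is $|Y|\bmod B$. Its *view* consists of the letters of its last $P$ complete blocks and the possibly empty incomplete block behind them. All offsets and $B$ are even, so a valid word has no two adjacent ones.

For gates $i\ne j$ and $0\le q\le P$, where $j<i$ if $q=0$, define the delay
$$k(i,j,q)=qB+o_i-o_j\in\{1,\ldots,K-1\}.$$
We say that it *belongs to* gate $i$. By $(*)$, these delays are distinct. If $Y$ has phase $o_i$, then $Y[k(i,j,q)]$ is gate $j$ of the $q$th last complete block, or of the incomplete block if $q=0$. Call $k\in\{1,\ldots,B\}$ *forbidden* if it is not congruent modulo $B$ to any difference $o_i-o_j$, including zero. Valid words have three properties.

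(i) *At phase $o_i$, a delay that belongs to another gate $i'$ points to a zero.* Otherwise $o_i-o_{i'}+o_{j'}\equiv o_j$ for some $j$ and some $j'\neq i'$. By $(*)$, this forces $i'\in\{i,j'\}$, a contradiction.

(ii) *Some forbidden delay points to a one exactly if the phase $p$ is not an offset.* If $p$ is an offset, forbidden delays point outside the offsets. Let $p$ not be an offset, and suppose that none of the delays in $\{1,\ldots,B\}$ that point to frame gates is forbidden. Then each frame gate $a$ yields a congruence $p\equiv o_a+o_{i_a}-o_{j_a}$, where $j_a\notin\{a,i_a\}$. For two different frame gates $a,b$ we obtain
$$o_a+o_{i_a}+o_{j_b}\equiv o_b+o_{i_b}+o_{j_a}.$$
Now $(*)$ gives $j_a=j_b$ and then $i_a=b$. This cannot hold for both choices of $b\ne a$.

(iii) *If two delays point to different frame gates of $Y$ and to ones of $Y'$, then $Y$ and $Y'$ have the same phase.* Let the gates be $a\ne b$, and let $e$ be the phase difference. Then $o_a+e\equiv o_i$ and $o_b+e\equiv o_j$ for some $i,j$. Hence $o_a+o_j\equiv o_b+o_i$, so $i=a$ and $e\equiv0$.

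**Firing conditions.** Assign to each gate a condition on the view.

- The input gate never fires, and the frame gates always fire.
- The probe gate fires if the last letter is in $A_?$.
- The no-hit gate fires if the probe gate of the incomplete block is zero.
- The rule gate $(a,a',a'',z)$ fires if the $P$th last, $(P-1)$th last, and last letters are $a,a',a''$, and the incomplete block indicates $z$. It indicates $\star$ if its probe gate is one, and the value of its input gate otherwise.
- The feature gate $(\pi,v)$ fires if the incomplete block has a one at some rule gate whose tuple is mapped to $v$ by $\pi\circ F$.

The condition of gate $i$ is a constant, a conjunction, or a disjunction of possibly negated values of other gates. It can thus be written as "an integer combination plus an integer constant is at least one". Use the coefficients as weights $\omega_k$ on the corresponding delays that belong to $i$. Put the constant on $k(i,j,1)$ for a frame gate $j\ne i$.

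Let $\Lambda$ be the sum of the absolute values of all these weights. Give each forbidden delay the weight $-\Lambda$ and each remaining delay the weight zero. By (i) and (ii), the integer
$$S(Y)=\sum_k\omega_kY[k]$$
is positive exactly if the phase of $Y$ is the offset of a gate that fires. The number $\Omega=\sum_k|\omega_k|$ does not depend on $P$.

**Heads.** Write $\mathrm{pr}$ for the probe gate. Let $J$ consist of

- all delays that belong to gates other than $\mathrm{pr}$,
- the delays $k(\mathrm{pr},j,1)$ for the frame gates $j$, and
- the delays $k(\mathrm{pr},j,q)$ for the $\kappa$-gates $j$ and $1\le q\le P$.

Let $k^*=k(\mathrm{pr},(\chi,0),1)$ and $I=\{1,3,\ldots,2K-1\}\cup\{2k:k\in J\}$. Abbreviate $h[i]=\Phi_ih$ and define
$$c(h)=1\iff(\Omega+1)\big(2h[1]+h[4]-1\big)+\tfrac12-\sum_k\omega_k\,h[2k+1]>0,\tag{2}$$
$$d^2(h,m)=\sum_{i\in I}\big(h[i+1]-m[i]\big)^2+\big(h[3]-m[2k^*]\big)^2.\tag{3}$$

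Assume for now that reconstruction is exact. Then $d^2$ is an integer, and a row is within $\theta=1/2$ exactly if its distance is zero. We say that such a row *matches*. By (2), a state with $h[1]=1$ is always written, and a state with $h[1]=h[4]=0$ is never written.

**Rounds.** For $Y=y_1y_2\ldots$, let $\overline Y=1y_11y_2\ldots$. The warm-up word is $\overline{Y_0}$, where $Y_0$ consists of an arbitrary block followed by blocks for the start window.

We divide time into rounds and maintain the following invariant. Between rounds, the history is $\overline Y$ for a valid $Y$. Every row has a history $\overline{Y'}$ (an *even* row) or $\overline{Y'}1$ (an *odd* row) with $Y'$ valid. Each round starts with the inputs $1,x$, where $x=0$ unless the phase is zero.

The first input is written as the odd row $\overline Y1$. The next preliminary state has $h[1]=x$, $h[4]=1$, and $h[2k+1]=Y[k]$. If $S(Y)\le0$, which includes phase zero, this state is written, and the round ends with $Yx$ in place of $Y$.

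Otherwise a gate fires and $x=0$, so (2) triggers a read. The phase is even, so $h[3]=Y[1]=0$. The terms $i=1,3$ of (3) require $m[1]=m[3]=1$. This excludes even rows, because valid words have no adjacent ones. An odd row $\overline{Y'}1$ matches exactly if
$$Y'[k]=Y[k]\ \text{ for all }k\in J,\qquad Y'[k^*]=0.\tag{4}$$
The delays in $J$ point to at least two different frame gates of $Y$. By (iii), condition (4) therefore forces $Y'$ to have the phase of $Y$. There are two cases.

*The firing gate $i$ is not the probe gate.* By (i), $Y$ itself satisfies (4), so the read is a hit. Any $Y'$ that satisfies (4) agrees with $Y$ on the incomplete block, and on all gates except possibly $i$ in the last $P$ complete blocks. Exactly one $\mathrm{id}$-gate of each block is one, so the letters agree. Thus $Y'$ has the view of $Y$.

*The firing gate is the probe gate.* At this phase, delays that belong to other gates point to zeros. So (4) holds exactly if $Y'$ has the probe phase, the letters in both views have the same key, and the last letter of $Y'$ is in $A_!$. If there is no such row, the read is a miss, and the round ends with $Y0$.

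After a hit on $\overline{Y'}1$, the round consumes two more inputs, $1$ and $0$. The first is written as the even row $\overline{Y'1}$. The second gives a state with $h[1]=0$, $h[3]=1$, and $h[4]=Y'[1]=0$, which triggers another read. The row just written matches, since even rows have $m[2k^*]=1$.

Every match of this second read has $m[3]=0$ and is therefore an even row $\overline{Y''}$. The odd terms of (3) force $Y''$ to agree with $Y'1$ in its last $K$ bits. By (iii), these two words have the same phase, and hence the same view. The round thus ends with the view of $Y'1$.

**Slots.** Each round advances the phase by one. Consider $B$ rounds that start at phase zero, with the window of the automaton as the view. The incomplete block receives $x$ at the input gate and ones at the frame gates.

Odd rows of probe phase are written only at the start of a probe round, once per slot, and they record the current window. The matches of a probe therefore correspond exactly to the marked configurations with the current key. So the probe round carries out parts 1 and 2 of Definition 2, and it sets the probe gate exactly if $z=\star$.

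Then exactly one rule gate fires, and the feature gates describe the letter prescribed by $F$. In particular, the incomplete block is always a prefix of a block, so all words formed above are valid.

Exactly nine of the $B$ rounds consume four inputs: three frame gates, one of the probe and no-hit gates, one rule gate, and four feature gates. The $B$ rounds thus fill one slot of period $B+9$, which completes the induction. At the end of the slot, the output is $h[2(B-o_j)-1]$, where $j$ is the gate $(\rho,1)$. We take this as $g$.

**Reconstruction errors.** Let $\epsilon=1/(16(\Omega+1))$. With exact values, the expression in (2) has absolute value at least $1/2$. Errors change it by at most $(4\Omega+3)\epsilon<1/4$. With exact values, $d$ is zero or at least one, and errors change it by at most $3\epsilon<1/4$. The write decisions and the sets of rows within the threshold are therefore unchanged. Our analysis allowed any match to be chosen, so a) follows.

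**Locality.** For b), take a delay line of length $\tau$ with factor $\lambda$. Add an isolated neuron $\zeta$ with initial value $1/2$ and update $\zeta\mapsto\lambda\zeta$. Add the term $(\zeta(h)/\lambda-\zeta(m))^2$ to (3). It is at most $1/4$, so the same rows lie within the threshold. Among them, the machine minimizes $|\lambda^\ell-\lambda^{\ell'}|$, where $\ell$ and $\ell'$ are the history lengths of the previous state and of the row.

In every read except the first read of a probe round, the previous state is itself a matching row, so the length is preserved. Hence the number of complete blocks minus $P+1$ equals the depth. A probe at depth $s$ chooses a match whose depth $s'$ minimizes $|\mu^{s'-s}-1|$, where $\mu=\lambda^{2B}$. For rational $\lambda$ close enough to one,
$$\mu^{-e}-1<1-\mu^{e+1}\qquad\text{for }e=0,\ldots,D.$$
The left side bounds $|\mu^{s'-s}-1|$ from above if $|s'-s|=e$. The right side bounds it from below if $|s'-s|>e$. The run is therefore $D$-local. ∎

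### 3.2 Random Access Memory

A rollback automaton still loses its configuration in every successful probe, and it cannot remove a mark. Our main result shows that it can nevertheless maintain a rewritable memory of exponential size.

**Theorem 1.** *For every RAM program there are constants $C\in\mathbb N$ and $\epsilon>0$ with the following property. For every word size $w$, every $(Cw,\epsilon)$-reconstructing reservoir can be equipped with a warm-up word and linear heads, with a distance of the form (1), such that the resulting aRMM simulates the RAM with a period $\Delta\le Cw^2$. That is, for every input sequence and all $t<2^w$, the readout after the $t$th slot is within $1/4$ of the $t$th output of the RAM. Later slots repeat the last of these outputs.*

*Proof.* By Lemma 2a, it suffices to construct a rollback automaton that does not depend on $w$, runs at width $P=O(w)$, and takes a fixed number $\Delta'=O(w^2)$ of steps per RAM step. It receives the input bit in the first of these steps and zeros in the others. The corresponding slots concatenate to one slot of period $(B+9)\Delta'$.

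**A tape machine.** Consider a Turing machine with a fixed number of heads and tracks on a tape of $P$ cells with marked ends. Store its tape in the window, with the leftmost cell as the oldest letter. Then $P$ automaton steps form a *sweep* that rewrites the cells from left to right. The rule $F$ sees the old cell, its old right neighbor, and the letter written last, which also carries the finite control. One sweep collects the scanned symbols, and a second sweep writes and moves the heads. Each step of the tape machine thus takes $2P$ automaton steps.

Designate a *key track* over $\{0,1,\text{blank}\}$, and let $\kappa$ read this track. Let $A_!$ and $A_?$ consist of the letters that finish a second sweep in designated control states. This gives the tape machine two extra instructions. A *mark* saves its whole configuration. A *probe* restores a saved configuration with the same key track, if there is one, and tells the control whether this happened.

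**Records.** A *record* is a binary word of length $P$. We use two routines.

- $\mathrm{put}(R)$ blanks the key track and copies the record $R$ onto it from left to right. It marks after every bit.
- $\mathrm{complete}(p)$ starts with a nonempty word $p$, followed by blanks, on the key track. While blanks remain, it replaces the first blank with $1$ and probes. In the next step, it changes this $1$ to $0$ if the probe found no match.

At every mark and every probe, one head stands on the last non-blank key cell, and the other heads are parked at the left end. A successful probe therefore preserves the key track, the head positions, and any read-only track. On seeing $\star$, the control re-enters the loop of $\mathrm{complete}$. We treat all other information as lost. The routine $\mathrm{put}$ contains no probes and loses nothing.

The marked keys are exactly the nonempty prefixes of the records put so far. By induction on the length of the key, $\mathrm{complete}(p)$ ends with the lexicographically largest record that extends $p$. If there is none, it ends with $p0\ldots0$. Both routines take $O(P)$ steps, and this number does not depend on the outcomes of the probes.

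**One RAM step.** Let $\gamma$ encode, in $O(w)$ bits, the control state, work tape, head position, and current input bit of the RAM. Let $a$ be its current address. Write the step number $t$ in $w$ bits, most significant bit first. We use records of the forms
$$(0,a,t,b)\qquad\text{and}\qquad(1,b,t,\gamma),$$
padded with zeros to a common length $P=O(w)$. The first says that the bit $b$ was written to address $a$ in step $t$. The second is the continuation of step $t$ for the case that the memory returns $b$. The field boundaries lie on a read-only track of the start window. Step $t$ is simulated as follows.

1. Call $\mathrm{put}(1,0,t,\gamma)$ and $\mathrm{put}(1,1,t,\gamma)$.
2. Call $\mathrm{complete}(0,a)$, and take $b$ from the result $(0,a,t',b)$.
3. Call $\mathrm{complete}(1,b)$, and take $b$, $t$, and $\gamma$ from the result.
4. Compute the transition of the RAM. Call $\mathrm{put}(0,a,t,b')$ for the bit $b'$ that it writes. Update $\gamma$, increment $t$, and set the output.

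In line 2, the largest record with prefix $(0,a)$ is the latest write to $a$. If there was no write, the result has $b=0$. In both cases, $b$ is the current content of address $a$.

At this point the machine has lost $t$ and $\gamma$. However, the largest record with prefix $(1,b)$ is the one just created in line 1. Line 3 therefore recovers $t$ and $\gamma$ and retains $b$. The routine $\mathrm{complete}$ needs no return address, because the first bit of its result shows whether line 3 or line 4 comes next. By induction on $t$, the simulation is correct.

Between the calls, the machine only clears tracks, copies fields, applies one transition, and increments a counter. With several heads this takes $O(P)$ steps, and a spare head running along the tape pads each such stage to a fixed duration. Hence $\Delta'=O(P^2)$. After step $2^w-1$, the machine idles and keeps its output. ∎

For $w=O(\log T)$, a computation of $T$ steps thus needs $O(\log T)$ neurons and $O(T\log^2T)$ time steps and rows. The accuracy $\epsilon$ does not depend on $T$. By Lemma 1, almost every $\tanh$ network of this size is suitable after rescaling its input and recurrent weights.

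The logarithmic size is optimal at constant precision per neuron. An aRMM with $S$ possible states has at most $S(S+1)^S$ relevant configurations, each consisting of a state and the list of distinct rows. A RAM can store $\Omega(2^w/w)$ input bits and return any one of them on request, all within $2^w$ steps. Simulating it therefore requires $\log_2S\ge w-O(\log w)$.

### 3.3 Turing Completeness

The reservoir of Theorem 1 grows with the length of the computation. With exact arithmetic, the decaying neuron of Lemma 2b removes this dependence.

**Theorem 2.** *For every Turing machine there is a single aRMM that accepts the same language. It has a finite, contractive, linear reservoir, linear heads, rational weights, and a constant period. If the Turing machine accepts a word of length $N$ in $T$ steps, the aRMM accepts it in $O((N+T)^3)$ time steps. Consequently, aRMMs of this kind accept exactly the recursively enumerable languages.*

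*Proof.* We first pass to a *non-erasing* machine. It has a one-way infinite binary tape, initially zero, and it never changes a $1$ to a $0$. The simulation is classical (Wang, 1957; Neary et al., 2014). Divide the tape into fields of constant length, each with room for a symbol and a few tick bits. Write successive configurations one behind the other, and tick off each symbol once it has been copied. This takes $O((N+T)^3)$ steps. We may assume that the machine begins by moving right without inspecting the tape, and writes the first configuration while the input bits arrive at constant intervals.

We simulate this machine with a rollback automaton of width three. For a sufficiently large constant $R$, tape cell $j$ corresponds to the depths $jR\le s<(j+1)R$. Each letter stores $s\bmod7R$, the simulated state, and the transition to be taken at the current cell if it is already known. Each cell contains the following *stations*, in this order. All stations are at least three steps apart, and cell indices in keys are taken modulo $7$.

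1. For each state $q$, an *entry station* marks with the key $(\text{enter},q,j)$.
2. For each state $q$, a *zero station* marks with the key $(\text{bit},q,j)$.
3. For each state $q$, a *one station* marks with the key $(\text{bit},q,j)$, but only if the transition is known and writes a $1$.
4. If the transition is not known, a *test station* probes with the key $(\text{bit},q,j)$ for the current state $q$.
5. If the transition moves left into the state $q'$, an *exit station* probes with the key $(\text{enter},q',j-1)$.

All other letters have a blank key. The key of a window that ends in a station is thus determined by that station.

After a rollback to the entry station of $q$, the automaton adopts the state $q$ with an unknown transition. After a rollback to the zero or one station of $q$, it adopts the transition for $(q,0)$ or $(q,1)$, respectively. If the transition moves right, it continues into cell $j+1$ with the new state and an unknown transition.

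The first visit to a cell starts at the beginning of the cell. So all its entry and zero stations are marked before they are needed. Every probe therefore has a match in the intended cell, at a depth distance below $2R$. Matches in other cells are more than $5R$ away. A $2R$-local run thus stays in the intended cell, and left moves are correct.

By induction over the simulated steps, whenever the test station probes, either the cell holds $1$ and all its one stations are marked, or it holds $0$ and none is marked. Indeed, a transition that turns $0$ into $1$ is known before the first one station, so the automaton marks all of them. The one station of $q$ is closer to the test station than the zero station of $q$. Hence the test returns the correct bit together with the current state.

Each simulated step takes at most $2R$ automaton steps. During the input phase, all transitions are known in advance and no probes occur. Each cell then takes exactly $R$ steps, so the input can be supplied with a constant period. Once the simulated machine accepts, the automaton outputs $1$ forever. Lemma 2b with $D=2R$ now gives the aRMM.

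Conversely, a linear aRMM with rational weights can be simulated exactly, so its language is recursively enumerable. ∎

Only the neuron $\zeta$ takes infinitely many values. Some such neuron is necessary, because an aRMM with finitely many states is a finite automaton by the count in Section 3.2.

### 3.4 Computational Limits

We next determine the power of the model at finite precision.

**Definition 3 (Uniform family).** Let $s=s(N)\ge\log_2(N+2)$ be an integer that is computable from $N$ in time $\mathrm{poly}(s)$. A *uniform family of size $s$* has one aRMM and one period $\Delta\le\mathrm{poly}(s)$ for each input length $N$. Its states are encoded by $O(s)$ bits. The start state, $\Delta$, $f$, $c$, and the rational values of $d^2$, $\theta$, and $g$ are computable from $N$ and their arguments in time $\mathrm{poly}(s)$.

**Theorem 3.** *a) Uniform families of size $s$ accept exactly the languages in $\mathsf{DTIME}(2^{O(s)})$. Contractive linear reservoirs with $O(s)$ neurons and linear heads suffice. In particular, logarithmic size gives $\mathsf P$, and polynomial size gives $\mathsf{EXP}$.*

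*b) Replace the slots with the constantly padded words $x0^{2\Delta-1}$. Suppose that $\mathrm{poly}(s)$ zeros drive every reservoir state to a fixed point of $f(0,\cdot)$, as they do in a delay line. Then the accepted language is decidable in time $\mathrm{poly}(N,s)$.*

*Proof.* a) A language in $\mathsf{DTIME}(2^{O(s)})$ is decided in time $2^{O(s)}$ by a one-tape Turing machine. A RAM keeps this tape in its memory and the head position on its address track. It loads one input bit every $O(w)$ steps, at fixed intervals, and then simulates each Turing step in $O(w)$ steps. If $w$ is a sufficiently large multiple of $s$, it finishes in fewer than $2^w$ steps.

Apply Theorem 1 to a delay line with $\lambda=1/2$, whose state is encoded by the last $O(s)$ bits of its history. The period per input bit is $O(s^3)$. All parts of the construction are computable in time $\mathrm{poly}(s)$.

Conversely, suppose that at most $S$ distinct states, including preliminary ones, occur in a run. A repeated row is never chosen, so it suffices to keep the list of distinct rows. This list changes at most $S$ times. After $4N\Delta$ time steps, the input is periodic with period $2\Delta$.

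Within the next $(S+1)(2\Delta S+1)$ time steps, there are $2\Delta S+1$ consecutive steps in which the list does not change. During these steps, some pair of state and position in the slot repeats. From then on, the run is periodic. Acceptance can thus be decided in time $\mathrm{poly}(N,S,s)$. Since $S\le2^{O(s)}$, this proves a).

b) Let $k=\mathrm{poly}(s)$ zeros suffice to reach a fixed point. Call the start state a *source*, and likewise the preliminary state at each time step with input one. There are at most $2N+1$ sources.

By induction on time, every state arises from a source by applying $f(0,\cdot)$ some number of times. This is because the input zero applies this map once more, the input one creates a source, and a hit returns an earlier preliminary state. Hence $S\le(2N+1)(k+1)$, and the simulation from a) takes time $\mathrm{poly}(N,s)$. ∎

Delay lines of polynomial size therefore reach all of $\mathsf{EXP}$ with alternating padding and stay within $\mathsf P$ with constant padding. These classes differ by the time hierarchy theorem. Part a) parallels Cook's (1971) characterization of space-bounded machines with an auxiliary pushdown store.

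### 3.5 Training

It remains to show that these machines can be learned. We use the same kind of data as Paaßen et al. A training example consists of a finite sequence of slots, the desired output bits $y_t$ at their ends, and the action at every time step: write, miss, or the index of the row that is read. We call the machine that supplies these actions the *teacher*.

Fix the reservoir, the start state, and the operators $\Phi_i$. Teacher forcing then determines all states and rows. The unknowns are the write head $(v,v_0)$, the weights $\alpha\ge0$ in (1), the threshold $\theta\ge0$, and the readout $g$. For Theorem 2, the term for $\zeta$ gets one further weight. We collect the unknowns in a vector $\xi\in\mathbb R^E$, where $E\le\tau^2+2n+3$, and minimize $\|\xi\|^2$ subject to the following constraints.

| situation at time $t$ | constraint |
|---|---|
| write | $v\tilde h_t+v_0\ge1$ |
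| hit or miss | $v\tilde h_t+v_0\le-1$ |
| miss | $d^2(\tilde h_t,m_l)\ge\theta+1$ for all rows $l$ |
| hit on row $l^*$ | $d^2(\tilde h_t,m_{l^*})\le\theta$, and $d^2(\tilde h_t,m_l)\ge d^2(\tilde h_t,m_{l^*})+\mathbf 1[l<l^*]$ for all rows $l$ |
| end of a slot | $-1/4\le gh_t-y_t\le1/4$ |

All constraints are linear in $\xi$, and their number is at most quadratic in the length of the data. This quadratic program is a hard-margin variant of the original training scheme. Its main difference is that it ranks the rows and allows several of them within the threshold. This is necessary because a machine that rolls back may write the same row twice.

**Theorem 4.** *Let the teacher be a machine from Theorem 1 or 2. Call a trained machine correct on a sequence if it takes all of the teacher's actions and all its outputs are within $1/4$ of the desired bits.*

*a) Every finite set $X$ of sequences has a subset $X_0$ of size at most $E$ such that training on any $X'$ with $X_0\subseteq X'\subseteq X$ gives a machine that is correct on all of $X$.*

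*b) Draw $M$ training sequences and one test sequence independently from any distribution. The trained machine is correct on the test sequence with probability at least $1-E/(M+1)$.*

*Proof.* The teacher's write score is never zero. At a miss, all its distances strictly exceed $\theta$. At a hit, all older rows are strictly farther away than the chosen one. On finitely many sequences, sufficiently large multiples of its parameters $(v,v_0)$ and $(\alpha,\theta)$, together with its readout, therefore satisfy all constraints. So the program for $X$ has a unique solution $\xi_X$. By induction on time, any $\xi$ that satisfies the constraints of a sequence is correct on that sequence.

a) Each sequence in $X$ defines a polyhedron of parameters. These polyhedra have a common point, but none in the convex set
$$Z=\{\xi:\alpha\ge0,\ \theta\ge0,\ \|\xi\|<\|\xi_X\|\}.$$
By Helly's theorem, a finite family of convex sets in $\mathbb R^E$ with empty intersection has a subfamily of at most $E+1$ sets with empty intersection. Here this subfamily must contain $Z$. Let $X_0$ consist of the sequences behind its other members. For $X_0\subseteq X'\subseteq X$, the vector $\xi_X$ is feasible for $X'$, and no shorter vector is. Hence $\xi_{X'}=\xi_X$.

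b) Apply a) to all $M+1$ draws. Leaving out a draw changes the solution for at most $E$ of them. In all other cases, the solution is correct on the omitted draw. By symmetry, the test sequence is one of the exceptions with probability at most $E/(M+1)$. ∎

For Theorem 1 with $n=O(w)$ and $w=O(\log T)$, we have $E=O(\log^2T)$. Taking $X$ to be all inputs of length $T<2^w$ shows that $O(\log^2T)$ well-chosen sequences yield a machine that is correct on all $2^T$ of them. For Theorem 2, $E$ is a constant, so the bound in b) depends neither on the input length nor on the running time.

## 4 Conclusion

We showed that storing and restoring the states of an untrained reservoir suffices for general computation. With linear heads and an alternating clock, an associative reservoir memory machine of logarithmic size runs any RAM program with polylogarithmic slowdown, and a machine of fixed size is Turing complete. At finite precision, $O(s)$ bits of state correspond exactly to time $2^{O(s)}$. Training remains a convex problem and needs few sequences.

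These results are theoretical, and the constants of our construction are large. We do not know whether the slowdown of $O(\log^2T)$ is optimal. Like the original model, our training also needs examples of memory access. Learning from outputs alone is cryptographically hard in the worst case already for finite automata (Kearns and Valiant, 1994), so the remaining question is which natural tasks allow these examples to be omitted.

## References

- G. Calafiore and M. C. Campi (2005). Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming* 102.
- S. A. Cook (1971). Characterizations of pushdown machines in terms of time-bounded computers. *Journal of the ACM* 18.
- M. Cosnard, M. Tchuente, and G. Tindo (1992). Sequences generated by neuronal automata with memory. *Complex Systems* 6.
- J. R. Driscoll, N. Sarnak, D. D. Sleator, and R. E. Tarjan (1989). Making data structures persistent. *Journal of Computer and System Sciences* 38.
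- E. Fredkin (1960). Trie memory. *Communications of the ACM* 3.
- A. Graves et al. (2016). Hybrid computing using a neural network with dynamic external memory. *Nature* 538.
- B. Hammer and P. Tiňo (2003). Recurrent neural networks with small weights implement definite memory machines. *Neural Computation* 15.
- N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro (2025). A theory of learning with autoregressive chain of thought. arXiv:2503.07932.
- M. Kearns and L. Valiant (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM* 41.
- A. Lewandowski, M. C. Machado, and D. Schuurmans (2026). Universal computation is intrinsic to language model decoding. arXiv:2601.08061.
- W. Maass, P. Joshi, and E. D. Sontag (2007). Computational aspects of feedback in neural circuits. *PLoS Computational Biology* 3.
- E. Malach (2024). Auto-regressive next-token predictors are universal learners. *ICML*.
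- E. Malach et al. (2025). To infinity and beyond: tool-use unlocks length generalization in state space models. arXiv:2510.14826.
- W. Merrill and A. Sabharwal (2024). The expressive power of transformers with chain of thought. *ICLR*.
- W. Merrill and A. Sabharwal (2025). Exact expressive power of transformers with padding. *NeurIPS*.
- T. Neary, D. Woods, N. Murphy, and R. Glaschick (2014). Wang's B machines are efficiently universal, as is Hasenjaeger's small universal electromechanical toy. *Journal of Complexity* 30.
- B. Paaßen, A. Schulz, and B. Hammer (2022). Reservoir stack machines. *Neurocomputing* 470.
- B. Paaßen, A. Schulz, T. C. Stewart, and B. Hammer (2022). Reservoir memory machines as neural computers. *IEEE Transactions on Neural Networks and Learning Systems* 33. arXiv:2009.06342.
- H. Papazov, F. D'Angelo, and N. Flammarion (2026). Differentiable exact learning. arXiv:2611.21486.
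- H. T. Siegelmann and E. D. Sontag (1995). On the computational power of neural nets. *Journal of Computer and System Sciences* 50.
- M. Tchuente (1986). Sequential simulation of parallel iterations and applications. *Theoretical Computer Science* 48.
- H. Wang (1957). A variant to Turing's theory of computing machines. *Journal of the ACM* 4.
- N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza (2026). When does tool use increase the expressive power of finite-precision recurrent models? arXiv:2607.06155.
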